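# Adaptive Learning in Games with Noisy Feedback: Optimal Regret and Relaxed Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoupled learning in variationally stable games from noisy gradients, when no parameter of the game or of the noise is known. The best existing method (Hsieh et al., 2022) has constant self-play regret under multiplicative noise. However, its adversarial regret is $T^{1/2+q}$ for some $q>0$, and its boundedness assumption excludes bilinear games. We remove both limitations with one algorithm. Against bounded adversarial feedback, its regret is $\mathcal O(\sqrt T)$. In self-play, with no bound on the gradients, it has constant regret and converges almost surely to an equilibrium under multiplicative noise of finite variance. Its self-play regret is $\mathcal O(\sqrt T)$ if there is also additive noise with slightly more than two moments. The proof carries the auxiliary function that Wang et al. (2023) introduced for AdaGrad over to the extrapolation step of optimistic learning. We also prove that two moments of the additive noise are not enough for any algorithm with these guarantees, and give a lower bound matching our dependence on the horizon at every moment order.

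## 1 Introduction

Optimistic algorithms learn much faster against each other than against an adversary. With exact gradients, one adaptive algorithm has constant regret in self-play in every variationally stable game, and $\mathcal O(\sqrt T)$ regret against arbitrary opponents (Hsieh et al., 2021).

Noise makes the problem harder, since the standard optimistic method may then diverge even in a bilinear game. Hsieh et al. (2022) repair it by extrapolating with a larger learning rate than the one used for the update. Their adaptive method, AdaOptDA+, needs no problem parameters. Its self-play regret is $\mathcal O(\sqrt T)$ under additive noise and constant under multiplicative noise.

Their result leaves two gaps. First, the method has an exponent $q\in(0,1/4]$. Its adversarial regret is $\mathcal O(T^{1/2+q})$, while its self-play constant grows like $\exp(1/(2q))$. As the authors point out, this trade-off keeps them from the optimal adversarial rate. Second, the analysis needs a uniformly bounded gradient field and almost surely bounded noise. No nonzero unconstrained bilinear game satisfies this, including their motivating example.

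**Where do these gaps come from?** Let a player receive gradients $g_t$, and put $\nu_t=1+\sum_{k\le t}\|g_k\|^2$. An optimistic player keeps a base point $z_t$ and plays $x_t=z_t-\gamma_{t-1}g_{t-1}$, so that

$$
\sum_{t=1}^T\langle g_t,x_t-u\rangle=\underbrace{\sum_{t=1}^T\langle g_t,z_t-u\rangle}_{\text{Base}}-\underbrace{\sum_{t=1}^T\gamma_{t-1}\langle g_t,g_{t-1}\rangle}_{\text{Gain}} .
$$

The "Base" term is roughly $\nu_T^{1/2}$. With $\gamma_t\approx\nu_t^{-1/4}$, one hopes for a "Gain" of order $\nu_T^{3/4}$, which would force $\nu_T$ to stay bounded in self-play. There are two obstacles.

- If $\gamma_t$ ignores $g_t$, as in AdaOptDA+, it cannot react to a large gradient, and the analysis needs bounded feedback. If it uses $g_t$, the extrapolation is biased.
- An adversary can make the "Gain" negative. On $g_t=(-1)^t$, AdaOptDA+ loses $\sum_t\gamma_t\asymp T^{1/2+q}$.

**Contributions.** We close both gaps with Algorithm 1. Its learning rates use the newest gradient. The resulting bias is removed by telescoping an auxiliary function, following the idea of Wang et al. (2023).

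> **Algorithm 1: Optimistic dual averaging with a brake** (one player)
>
> **Input:** an exponent $m\ge6$ (by default $m=6$). Set $z_1=h_0=\bar h_0=0$, $s_1=0$, and $\nu_0=b_0=\gamma_0=1$.
>
> **For** $t=1\to\infty$:
> 1. Play $x_t=z_t-h_{t-1}+s_t\bar h_{t-1}$ and receive $g_t$.
> 2. Set $\nu_t=\nu_{t-1}+\|g_t\|^2$, $\;b_t=\nu_t^{1/2}$, $\;\gamma_t=\nu_t^{-1/4}$.
> 3. Set $h_t=\gamma_tg_t$ and $\bar h_t=h_t/\max\{1,\|h_t\|\}$.
> 4. Let $z_{t+1}$ minimize $F_t(z)=\big\langle\sum_{k\le t}g_k,z\big\rangle+\frac{b_t}{2}\|z\|^2+\frac1m\|z\|^m$.
> 5. Let $s_{t+1}$ be the projection of $s_t-\langle g_t,\bar h_{t-1}\rangle/b_t$ onto $[0,1]$.

The point $z_{t+1}$ is a multiple of $\sum_{k\le t}g_k$, so Step 4 only requires solving a scalar equation. Our results are as follows.

- Under multiplicative noise of finite variance, self-play has constant regret and converges almost surely to an equilibrium. No boundedness is assumed, and the constant is polynomial in the problem parameters.
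- If there is also additive noise with a $p$-th moment, the self-play regret is $\mathcal O(\sqrt T+T^{m/(p(m-1))})$. This is $\mathcal O(\sqrt T)$ for $p\ge12/5$ with the default $m$, and for any given $p>2$ with a larger $m$.
- Against arbitrary opponents with bounded feedback, the regret is $\mathcal O(\sqrt T)$. It improves when the opponents move slowly.
- No algorithm with constant noiseless regret has $\mathcal O(\sqrt T)$ regret for $p=2$. More generally, our exponent is optimal among algorithms whose noiseless regret is at most of order $(1+R)^m$, where $R$ is the initial distance to an equilibrium.

**Organization of this paper.** Section 2 gives the setting and Section 3 the ideas. Section 4 treats self-play, Section 5 arbitrary opponents, and Section 6 the lower bound. Section 7 discusses related works.

## 2 Preliminary

**Notations.** We use the following notation.

- (Game) There are $N$ players. Player $i$ chooses $x^i\in\mathbb R^{d_i}$ and has a loss $\ell^i(\mathbf x)$ that is convex and differentiable in $x^i$. Bold letters denote joint vectors. We write $V^i=\nabla_{x^i}\ell^i$, $V=(V^1,\dots,V^N)$ and $v_t^i=V^i(\mathbf x_t)$. All norms are Euclidean.
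- (Feedback) $\mathcal F_t$ contains the history up to and including the actions of round $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Player $i$ observes only $g_t^i$, where $\mathbb E_tg_t^i=v_t^i$. We put $g_0^i=0$.
- (Exponent) $r=m/(m-1)\in(1,6/5]$.

The regret and its linearization are

$$
\mathrm{Reg}_T^i(u)=\sum_{t=1}^T\big[\ell^i(\mathbf x_t)-\ell^i(u,\mathbf x_t^{-i})\big],\qquad \mathrm{Lin}_T^i(\rho)=\max_{\|u\|\le\rho}\sum_{t=1}^T\langle g_t^i,x_t^i-u\rangle .
$$

By convexity and unbiasedness, $\mathbb E\,\mathrm{Reg}_T^i(u)\le\mathbb E\,\mathrm{Lin}_T^i(\|u\|)$ for every fixed $u$. We therefore state upper bounds for $\mathrm{Lin}$. The index $i$ is dropped when only one player is involved.

**Assumptions.** The first assumption covers all smooth monotone games that have an equilibrium.

**Assumption 1 (Smoothness and variational stability).** $V$ is $L$-Lipschitz. The set of Nash equilibria $\mathcal X_*=V^{-1}(0)$ is nonempty, and $\langle V(\mathbf x),\mathbf x-\mathbf x_*\rangle\ge0$ for all $\mathbf x$ and all $\mathbf x_*\in\mathcal X_*$.

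**Assumption 2 (Affine noise of order $p\ge2$).** There are constants $D_0\ge0$, $D_1\ge1$ and random variables $a_t^i,\zeta_t^i\ge0$ such that

$$
\|g_t^i\|^2\le(a_t^i)^2+(\zeta_t^i)^2,\qquad\mathbb E_t(a_t^i)^2\le D_1\|v_t^i\|^2,\qquad\mathbb E_t(\zeta_t^i)^p\le D_0^{p/2}.
$$

Assumption 2 implies

$$
\mathbb E_t\|g_t^i\|^2\le D_0+D_1\|v_t^i\|^2. \tag{1}
$$

For $p=2$ it is equivalent to (1), as one sees by splitting $\|g_t^i\|^2$ in the ratio $D_1\|v_t^i\|^2:D_0$. Condition (1) is the noise model of Hsieh et al. (2022) without their boundedness assumption. Multiplicative noise is the case $D_0=0$, where $p$ plays no role.

**Example 1 (Hsieh et al., 2022).** In the game $\min_\theta\max_\phi\theta\phi$, let the feedback be the gradient of $3\theta\phi$ or of $-\theta\phi$ with equal probability. Our assumptions hold with $L=1$, $D_0=0$ and $D_1=5$. Neither the gradient field nor the noise is bounded.

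## 3 Motivation of the auxiliary function

Replacing $\gamma_t$ by the $\mathcal F_t$-measurable rate $\gamma_{t-1}$ gives

$$
\mathbb E_t\langle v_t,h_t\rangle=\underbrace{\gamma_{t-1}\|v_t\|^2}_{\text{Main}}-\underbrace{\mathbb E_t\big[(\gamma_{t-1}-\gamma_t)\langle v_t,g_t\rangle\big]}_{\text{Error}} . \tag{2}
$$

Under (1), the difficult part of the "Error" term is $D_1\|v_t\|^2(\gamma_{t-1}-\gamma_t)$. It can exceed the "Main" term in a single round, and we have no bound on $\|v_t\|$. Wang et al. (2023) meet a term of this form in the descent lemma for AdaGrad. They observe that it nearly telescopes, because the learning rate is non-increasing and the gradient changes slowly. Accordingly, we give each player the auxiliary function

$$
\xi(t)=\gamma_t\|v_t\|^2 .
$$

A game has no common objective to descend, but this step does not need one. It leaves only the remainder $\|v_t-v_{t-1}\|^2$. Summed over rounds and players, the remainder has order $\sum_j(\nu_T^j)^{1/2}$, which is smaller than the total "Gain" $\sum_j(\nu_T^j)^{3/4}$. No relation between different players' learning rates is needed.

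Two further devices complete the algorithm.

**The brake.** The scalar $s_t$ learns whether to cancel the extrapolation. Learning a multiple of a hint is an idea of Cutkosky (2019). We let it act only on the clipped hint $\bar h_t$, so its cost is $\mathcal O(b_T)$ on every sample path. Under bounded feedback, the total amount clipped off is bounded, so cancelling $\bar h_t$ suffices.

**The regularizer.** The term $\|z\|^m/m$ limits the damage of an unexpectedly large gradient $g$ to $\mathcal O(\|g\|^r)$. This exchange between comparator norm and gradient size is due to Cutkosky and Mhammedi (2024).

## 4 A refined regret analysis in self-play

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all players run Algorithm 1 with exponent $m$. Fix $\mathbf x_*\in\mathcal X_*$ and put $R=\|\mathbf x_*\|$. Then, for all $i$, $T$ and $\rho\ge0$,*

$$
\mathbb E\,\mathrm{Lin}_T^i(\rho)\le\rho^m+D_1^2\rho^6+\rho^2\sqrt{1+D_0T}+2M_T,\qquad
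\mathbb E\Big[\Big(\sum_{t=1}^T\|V(\mathbf x_t)\|^2\Big)^{2/3}\Big]\le M_T,
$$

*where $K=R^2/2+D_1^2(310+160L^2)$, $H_T=(\sqrt{D_0}\,T^{1/p})^r$, and*

$$
M_T=R^m+D_1L^2R^2+N\big(10D_1^2K^3+D_0+K\sqrt{1+D_0T}+5H_T\big).
$$

**Remark 1.** If $D_0=0$, the regret is $\mathcal O(1+R^m+\rho^m)$ uniformly in $T$. If $D_0>0$, it is $\mathcal O(\sqrt T+T^{r/p})$, which is $\mathcal O(\sqrt T)$ when $m(p-2)\ge p$. Even for $p=2$, the regret is $\mathcal O(T^{3/5})$. By Markov's inequality, $\frac1T\sum_t\|V(\mathbf x_t)\|^2\le(M_T/\delta)^{3/2}/T$ with probability at least $1-\delta$. This tends to zero for every $p\ge2$.

**Proof of Theorem 1.** We start from deterministic estimates, proved in Appendix B. Put $G_T=\max_{t\le T}\|g_t\|$ and $c_\rho=4+\rho^2/2$.

**Lemma 1.** *For every feedback sequence, Algorithm 1 satisfies $\|x_t-z_t\|\le\|h_{t-1}\|$ and*

$$
\sum_{t=1}^T\|h_t\|^2\le2b_T,\qquad\sum_{t=2}^T\|x_t-x_{t-1}\|^2\le32b_{T-1}. \tag{3}
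$$

*Moreover, for every $s\in[0,1]$,*

$$
\mathrm{Lin}_T(\rho)\le\rho^m+c_\rho b_T+5G_T^r-\sum_{t=1}^T\langle g_t,h_{t-1}-s\bar h_{t-1}\rangle. \tag{4}
$$

By induction using (1), (3) and the Lipschitz property, all $\mathbf x_t$, $V(\mathbf x_t)$ and $\mathbf g_t$ are square integrable. Hence the expectations below are finite. For one player, define

$$
\beta=\mathbb Eb_T,\qquad S_T=\mathbb E\sum_{t=1}^T\gamma_{t-1}\|v_t\|^2,\qquad Q_T=\mathbb E\sum_{t=2}^T\|v_t-v_{t-1}\|^2,\qquad W=\mathbb E\sum_{t=1}^T\langle g_t,h_{t-1}\rangle .
$$

Stage I bounds the expected "Gain" $W$ from below in terms of $S_T$. Stage II bounds the positive terms of (4) in terms of $S_T$. Stage III combines the players.

**Stage I: Bounding the "Error" term.** Set $v_0=v_1$, so that $\xi(0)=\|v_1\|^2$.

**Lemma 2.** *Under (1), the "Error" term in (2) is at most*

$$
\tfrac12\gamma_{t-1}\|v_t\|^2+D_0\,\mathbb E_t[\gamma_{t-1}-\gamma_t]+D_1\,\mathbb E_t[\xi(t-1)-\xi(t)]+4D_1^2\|v_t-v_{t-1}\|^2 .
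$$

*Proof.* Since $0\le\gamma_{t-1}-\gamma_t\le\gamma_{t-1}$, the Cauchy–Schwarz inequality and (1) give

$$
\begin{aligned}
\text{Error}&\le\|v_t\|\sqrt{\mathbb E_t\|g_t\|^2}\,\sqrt{\gamma_{t-1}\mathbb E_t[\gamma_{t-1}-\gamma_t]}\\
&\le\tfrac14\gamma_{t-1}\|v_t\|^2+(D_0+D_1\|v_t\|^2)\,\mathbb E_t[\gamma_{t-1}-\gamma_t].
\end{aligned}
$$

By the definition of $\xi$,

$$
\|v_t\|^2(\gamma_{t-1}-\gamma_t)=\xi(t-1)-\xi(t)+\gamma_{t-1}\big(\|v_t\|^2-\|v_{t-1}\|^2\big).
$$

Finally,

$$
D_1\big(\|v_t\|^2-\|v_{t-1}\|^2\big)\le2D_1\|v_t\|\|v_t-v_{t-1}\|\le\tfrac14\|v_t\|^2+4D_1^2\|v_t-v_{t-1}\|^2 .
$$

Combining these estimates with $\gamma_{t-1}\le1$ proves the lemma. ∎

Since $h_t$ is $\mathcal F_{t+1}$-measurable, (3) and the Cauchy–Schwarz inequality yield

$$
W=\mathbb E\sum_{t=1}^{T-1}\langle v_{t+1},h_t\rangle\ge\mathbb E\sum_{t=1}^{T-1}\langle v_t,h_t\rangle-\sqrt{2\beta Q_T}. \tag{5}
$$

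Insert Lemma 2 into (2) and sum over $t\le T-1$. Both $\gamma_t$ and $\xi(t)$ telescope, so

$$
\mathbb E\sum_{t=1}^{T-1}\langle v_t,h_t\rangle\ge\tfrac12S_{T-1}+D_1\mathbb E\xi(T-1)-D_0-D_1\|v_1\|^2-4D_1^2Q_{T-1}.
$$

The final value of the auxiliary function pays for the missing last term of $S_T$. Indeed, $D_1\ge1$ and

$$
\tfrac12\gamma_{T-1}\|v_T\|^2\le\xi(T-1)+\|v_T-v_{T-1}\|^2 .
$$

Using also $\sqrt{2\beta Q_T}\le\beta+Q_T/2$, we obtain

$$
W\ge\tfrac12S_T-D_0-D_1\|v_1\|^2-\beta-5D_1^2Q_T. \tag{6}
$$

**Stage II: Bounding $\beta$ and $\mathbb EG_T^r$.** Put $A=\sum_{t\le T}\gamma_{t-1}a_t^2$ and $Z=1+\sum_{t\le T}\zeta_t^2$. Then $\mathbb EA\le D_1S_T$ and $\mathbb EZ\le1+D_0T$. Since $\gamma_{t-1}\ge b_T^{-1/2}$,

$$
\sum_{t\le T}a_t^2\le b_T^{1/2}A,\qquad b_T^2\le Z+b_T^{1/2}A .
$$

It follows that $b_T\le\sqrt Z+A^{2/3}$. Otherwise $b_T$ would exceed both summands, giving the contradiction $Z+b_T^{1/2}A\le b_T(\sqrt Z+A^{2/3})<b_T^2$. By Jensen's inequality,

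$$
\beta\le\sqrt{1+D_0T}+(D_1S_T)^{2/3}. \tag{7}
$$

Next, $G_T^2\le\sum_ta_t^2+\max_t\zeta_t^2$ and $r/2\le2/3$. Hence

$$
G_T^r\le1+b_T^{1/3}A^{2/3}+\Big(\sum_{t\le T}\zeta_t^p\Big)^{r/p}.
$$

The Hölder and Jensen inequalities give $\mathbb EG_T^r\le1+\beta^{1/3}(D_1S_T)^{2/3}+H_T$. We will repeatedly use the elementary bound

$$
\kappa y^{2/3}\le\lambda y+\frac{4\kappa^3}{27\lambda^2}\qquad(\kappa,y\ge0,\ \lambda>0). \tag{8}
$$

With $\lambda=1/4$, it shows that $5\,\mathbb EG_T^r\le5+5H_T+\frac14S_T+297D_1^2\beta$. Substitute this and (6) into (4) with $s=0$. Since $\beta,D_1\ge1$,

$$
\mathbb E\,\mathrm{Lin}_T(\rho)\le\rho^m+\Big(\frac{\rho^2}2+310D_1^2\Big)\beta+5D_1^2Q_T+D_0+D_1\|v_1\|^2+5H_T-\frac14S_T. \tag{9}
$$

**Stage III: Summing over the players.** Assumption 1 and (3) give $\sum_iQ_T^i\le32L^2\sum_i\beta^i$. Also, $\sum_i\|v_1^i\|^2=\|V(0)\|^2\le L^2R^2$. Define

$$
\Lambda=R^m+D_1L^2R^2+N(D_0+5H_T)+K\sum_i\beta^i .
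$$

Apply (9) to player $i$ with $\rho=\|x_*^i\|$, and sum over $i$. By variational stability and unbiasedness,

$$
0\le\mathbb E\sum_{t=1}^T\langle V(\mathbf x_t),\mathbf x_t-\mathbf x_*\rangle\le\sum_i\mathbb E\,\mathrm{Lin}_T^i(\|x_*^i\|)\le\Lambda-\frac14\sum_iS_T^i .
$$

On the other hand, (7) and (8) with $\lambda=1/8$ give $\Lambda\le M_T+\frac18\sum_iS_T^i$. Therefore

$$
\sum_iS_T^i\le8M_T,\qquad\Lambda\le2M_T,\qquad\sum_i\beta^i\le2M_T/K. \tag{10}
$$

Now take any player $i$ and any $\rho$. By (9), then (7), (8) with $\lambda=1/4$, and (10),

$$
\mathbb E\,\mathrm{Lin}_T^i(\rho)\le\rho^m+\frac{\rho^2}2\beta^i-\frac14S_T^i+\Lambda\le\rho^m+\frac{\rho^2}2\sqrt{1+D_0T}+\frac8{27}D_1^2\rho^6+2M_T .
$$

This proves the first claim. For the second, note that

$$
\sum_{t\le T}\|V(\mathbf x_t)\|^2\le\Big(\sum_ib_T^i\Big)^{1/2}\sum_i\sum_{t\le T}\gamma_{t-1}^i\|v_t^i\|^2 .
$$

By Hölder's inequality and (10), the expectation of its $2/3$ power is at most $(2M_T/K)^{1/3}(8M_T)^{2/3}$. This is at most $M_T$ because $K\ge128$. ∎

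**Remark 2.** Stage I adapts the argument of Wang et al. (2023). The comparison of $\nu^{3/4}$ with $\nu^{1/2}$ behind Stage III comes from Hsieh et al. (2022), who use it with delayed learning rates and bounded feedback.

The estimates (10) also control the trajectory. The next two results are proved in Appendix C.

**Theorem 2 (Last iterate).** *In the setting of Theorem 1 with $D_0=0$, the sequence $\mathbf x_t$ converges almost surely to a Nash equilibrium.*

**Corollary 1 (Monotone games).** *In the setting of Theorem 1, suppose that $V$ is monotone, and let $\bar{\mathbf x}_T=\frac1T\sum_{t\le T}\mathbf x_t$. For every $\rho$,*

$$
\mathbb E\max_{\|\mathbf u\|\le\rho}\langle V(\mathbf u),\bar{\mathbf x}_T-\mathbf u\rangle\le\mathcal O(M_T/T).
$$

*This is $\mathcal O(1/T)$ when $D_0=0$, and $\mathcal O(1/\sqrt T)$ when $p\ge2r$.*

## 5 Extending the analysis to arbitrary opponents

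So far we have used (4) only with $s=0$, which keeps the full extrapolation. The choice $s=1$ protects the player against an adversary. Assumption 1 is not needed in this section.

**Theorem 3 (Arbitrary opponents).** *Let one player run Algorithm 1 while the others act arbitrarily and adaptively.*

*(i) If $\|g_t\|\le G$ for all $t$, then on every sample path*

$$
\mathrm{Lin}_T(\rho)\le\rho^m+c_\rho\Big(1+\sum_{t\le T}\|g_t\|^2\Big)^{1/2}+5G^r+G^3=\mathcal O(\sqrt T).
$$

*(ii) If this player's feedback also satisfies (1), then*

$$
\mathbb E\,\mathrm{Lin}_T(\rho)\le\rho^m+5G^r+G^3+2G^2+c_\rho\max\big\{2\sqrt{1+D_0T},\ 9D_1\sqrt{Q_T},\ 36D_1^2c_\rho^2\big\}.
$$

*(iii) If instead only $\mathbb E_t\|g_t\|^p\le G^p$ holds, for some $p\ge2$, then*

$$
\mathbb E\,\mathrm{Lin}_T(\rho)\le\rho^m+(c_\rho+G)\sqrt{1+G^2T}+5(GT^{1/p})^r .
$$

The proof is in Appendix D. Part (i) and Theorem 1 together remove the trade-off of Hsieh et al. (2022).

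Part (ii) covers opponents between the two extremes. Under bounded multiplicative noise, the regret is $\mathcal O(1+\sqrt{Q_T})$, where $Q_T$ is the variation of the *noise-free* gradients. The cumulative variance of the noise does not appear.

## 6 Necessity of more than two moments

For $\mathcal O(\sqrt T)$ regret, Theorem 1 asks more of the additive noise than finite variance. A method tuned to the noise does not need this. The next theorem shows that every method with constant noiseless regret does, already for one player on the real line.

Let $\mathcal C$ be the class of convex losses on $\mathbb R$ with a $1$-Lipschitz derivative and a unique minimizer $x_*$. These one-player games satisfy Assumption 1.

**Theorem 4.** *Consider any algorithm that uses gradient feedback, possibly randomized and possibly knowing $T$. Suppose that with exact gradients, $\mathbb E\,\mathrm{Reg}_T(x_*)\le\omega(|x_*|)<\infty$ for all $T$ and all losses in $\mathcal C$. Then, for all $p\ge2$, $T\ge1$ and $y\ge1$, there are a loss in $\mathcal C$ with $x_*=0$ and unbiased feedback with $\mathbb E_t|g_t|^p\le1$ such that*

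$$
\mathbb E\,\mathrm{Reg}_T(0)\ge\frac{(y-1)\,T^{1/p}}{16}-\frac{\omega(y)}2 .
$$

*Consequently:*

*(i) For $p=2$ and any $\omega$, the worst-case regret divided by $\sqrt T$ tends to infinity.*

*(ii) If $\omega(y)=\mathcal O((1+y)^m)$, the worst-case regret is $\Omega(T^{r/p})$.*

The proof, in Appendix E, is a smooth version of the rare-event construction of Carmon and Hinder (2024). The hard feedback satisfies Assumption 2 with $D_0=D_1=1$.

By Theorem 1, Algorithm 1 has $\omega(y)=\mathcal O((1+y)^m)$. Together with the classical $\Omega(\sqrt T)$ bound (Nemirovski and Yudin, 1983), this shows that $\sqrt T+T^{r/p}$ is the optimal order in $T$ among such algorithms, for all $m\ge6$ and $p\ge2$.

## 7 Related works

**Learning in games.** Fast self-play through optimism was developed by Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Inequality (9) plays the role of their variation-based regret bounds. Constant self-play regret together with $\sqrt T$ adversarial regret is known for exact feedback (Hsieh et al., 2021; Soleymani and Piliouras, 2026). Separated learning rates were proposed by Hsieh et al. (2020). The closest work to ours is Hsieh et al. (2022), and Appendix A compares the guarantees.

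**Multiplicative noise.** Lin et al. (2020) study cocoercive games, which exclude bilinear ones. For variational inequalities, Antonakopoulos et al. (2021) obtain an adaptive $\mathcal O(1/T)$ rate assuming cocoercivity and bounded feedback. Nguyen et al. (2025) remove either assumption while keeping the other. Corollary 1 needs neither.

**Adaptivity without bounded gradients.** Faw et al. (2022), Wang et al. (2023) and Attia and Koren (2023) analyze AdaGrad under affine noise for a single objective. In online learning, Sachs et al. (2022) and Zhao et al. (2026) bound the regret through the gradient variation and the cumulative variance. Theorem 3(ii) drops the cumulative variance when the noise is multiplicative, although its dependence on the comparator norm is worse.

## 8 Conclusion

One untuned algorithm attains the optimal order of regret in $T$ against adversaries, in self-play with multiplicative noise, and in self-play with additive noise of order $p\ge2r$. The self-play results allow unbounded gradients, and they rest on an auxiliary function that telescopes the bias of the extrapolation step. We have not optimized the polynomial dependence on the problem parameters. Constrained action sets and last-iterate convergence under additive noise are not covered here.

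## Appendix A. Table comparing the guarantees

| Method | No tuning | Unbounded $V$ in self-play | Adversarial | Additive noise | Multiplicative noise |
|---|---|---|---|---|---|
| OG+ | no | yes | no guarantee | $\sqrt T\log T$ | constant |
| OptDA+ | no | yes | $\sqrt T$ | $\sqrt T$ | constant |
| AdaOptDA+ | yes | no | $T^{1/2+q}$ | $\sqrt T$ | constant, $\exp(1/(2q))$ |
| Algorithm 1 | yes | yes | $\sqrt T$ | $\sqrt T$ | constant |

The first three rows are from Hsieh et al. (2022). OG+ and OptDA+ use different learning rates in different columns. AdaOptDA+ assumes bounded noise. Algorithm 1 assumes two moments of the multiplicative noise and $2r\le12/5$ moments of the additive noise.

## Appendix B. Preparations: proof of Lemma 1

Let $\psi(z)=\|z\|^m/m$. Expanding both sides verifies the identity

$$
\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle=\tfrac12\big(\|x\|^{m-2}+\|y\|^{m-2}\big)\|x-y\|^2+\tfrac12\big(\|x\|^{m-2}-\|y\|^{m-2}\big)\big(\|x\|^2-\|y\|^2\big).
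$$

The last term is non-negative. By convexity of $\|\cdot\|^{m-2}$,

$$
\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\ge\tfrac12\big(\|x\|^{m-2}+\|y\|^{m-2}\big)\|x-y\|^2\ge2^{2-m}\|x-y\|^m. \tag{11}
$$

The point $z_t$ minimizes $F_{t-1}$, including for $t=1$. Integrating (11) along a segment therefore gives

$$
F_{t-1}(z)-F_{t-1}(z_t)\ge\frac{b_{t-1}}2\|z-z_t\|^2+\frac1m\Big(\frac{\|z-z_t\|}2\Big)^m. \tag{12}
$$

**Movement.** We have $\|h_t\|^2=(b_t^2-b_{t-1}^2)/b_t\le2(b_t-b_{t-1})$, which proves the first part of (3). Since $s_t\bar h_{t-1}$ is a multiple of $h_{t-1}$ with coefficient in $[0,1]$, we also have $\|x_t-z_t\|\le\|h_{t-1}\|$.

Subtracting the optimality conditions of $z_{t+1}$ and $z_t$ gives

$$
b_t(z_{t+1}-z_t)+\nabla\psi(z_{t+1})-\nabla\psi(z_t)=-g_t-(b_t-b_{t-1})z_t .
$$

Take the inner product with $z_{t+1}-z_t$. Using (11) and $b_t-b_{t-1}\le\|g_t\|$, we get

$$
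\big(b_t+\tfrac12\|z_t\|^{m-2}\big)\|z_{t+1}-z_t\|\le\|g_t\|\,(1+\|z_t\|).
$$

The bracket on the left is at least $\sqrt{b_t}\max\{1,\|z_t\|\}$. This is clear if $\|z_t\|\le1$, and otherwise follows from $b_t+\frac12\|z_t\|^2\ge\sqrt{2b_t}\,\|z_t\|$. Hence $\|z_{t+1}-z_t\|\le2\|h_t\|$, and

$$
\|x_{t+1}-x_t\|\le3\|h_t\|+\|h_{t-1}\| .
$$

Minkowski's inequality now gives $\sum_{t=2}^T\|x_t-x_{t-1}\|^2\le16\sum_{t<T}\|h_t\|^2\le32b_{T-1}$.

**The "Base" term.** Define $P_t(u)=F_t(u)-F_t(z_{t+1})\ge0$. Since $F_t=F_{t-1}+\langle g_t,\cdot\rangle+\frac{b_t-b_{t-1}}2\|\cdot\|^2$,

$$
P_t(u)-P_{t-1}(u)\le\langle g_t,u-z_t\rangle+\frac{b_t-b_{t-1}}2\|u\|^2+\delta_t, \tag{13}
$$

where $\delta_t=\langle g_t,z_t-z_{t+1}\rangle-[F_{t-1}(z_{t+1})-F_{t-1}(z_t)]$. Applying Young's inequality with each of the two terms in (12) gives

$$
\delta_t\le\min\Big\{\frac{\|g_t\|^2}{2b_{t-1}},\ (2\|g_t\|)^r\Big\}. \tag{14}
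$$

We split the rounds into two groups.

- If $\|g_t\|\le2b_{t-1}$, then $b_t\le\sqrt5\,b_{t-1}$ and $\delta_t\le\frac{\sqrt5}2\|h_t\|^2$. These rounds contribute at most $\sqrt5\,b_T$.
- Otherwise, $\|g_t\|$ is more than twice every earlier gradient norm. The norms in these rounds sum to at most $2G_T$. These rounds therefore contribute at most $2^{r+1}G_T^r\le5G_T^r$.

Summing (13) and using $P_0(u)=\frac12\|u\|^2+\psi(u)$, we obtain

$$
\sum_{t=1}^T\langle g_t,z_t-u\rangle\le\psi(u)+\big(\tfrac12\|u\|^2+\sqrt5\big)b_T+5G_T^r. \tag{15}
$$

**The brake.** Let $e_t=\langle g_t,\bar h_{t-1}\rangle$, so that $|e_t|\le\|g_t\|$. Since projection is non-expansive, for $s\in[0,1]$ we have

$$
e_t(s_t-s)\le\frac{b_t}2\big[(s_t-s)^2-(s_{t+1}-s)^2\big]+\frac12\|h_t\|^2 .
$$

As $b_t$ is non-decreasing and $|s_t-s|\le1$, summation by parts gives $\sum_te_t(s_t-s)\le\frac32b_T$. Finally,

$$
\langle g_t,x_t-u\rangle=\langle g_t,z_t-u\rangle+e_t(s_t-s)-\langle g_t,h_{t-1}-s\bar h_{t-1}\rangle .
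$$

Together with (15) and $\sqrt5+\frac32\le4$, this proves (4). ∎

## Appendix C. Analysis of the trajectory

### C.1 Proof of Theorem 2

When $D_0=0$, $M_T$ does not depend on $T$. By Theorem 1, (10) and monotone convergence, almost surely

$$
\sum_t\|V(\mathbf x_t)\|^2<\infty,\qquad b_\infty^i:=\lim_tb_t^i<\infty\quad\text{for all }i .
$$

Thus $\sum_t\|\mathbf g_t\|^2<\infty$, $V(\mathbf x_t)\to0$, and $\|\mathbf x_t-\mathbf z_t\|\le\|\mathbf g_{t-1}\|\to0$.

Fix $\mathbf u\in\mathcal X_*$ and put $\Phi_t(\mathbf u)=\sum_iP_t^i(u^i)$. In (13), both $b_t-b_{t-1}$ and $\delta_t$ are at most $\|g_t\|^2/2$. Variational stability gives

$$
\langle V(\mathbf x_t),\mathbf u-\mathbf z_t\rangle\le\langle V(\mathbf x_t),\mathbf x_t-\mathbf z_t\rangle .
$$

Consequently,

$$
\mathbb E_t\Phi_t(\mathbf u)\le\Phi_{t-1}(\mathbf u)+\|V(\mathbf x_t)\|\,\|\mathbf g_{t-1}\|+D_1(1+\|\mathbf u\|^2)\|V(\mathbf x_t)\|^2 .
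$$

The last two terms are non-negative, $\mathcal F_t$-measurable and almost surely summable. By Robbins and Siegmund (1971), a non-negative adapted process satisfying such an inequality converges almost surely to a finite limit.

Fix a countable dense subset $\mathcal U$ of $\mathcal X_*$. Consider a sample path on which the preceding statements hold for all $\mathbf u\in\mathcal U$. By (12), $\Phi_t(\mathbf u)\ge\frac12\|\mathbf z_{t+1}-\mathbf u\|^2$, so $\mathbf z_t$ is bounded. Let $\bar{\mathbf z}$ be a cluster point. Continuity of $V$ gives $\bar{\mathbf z}\in\mathcal X_*$.

Put $B=1+\sup_t\|\mathbf z_t\|$. On the ball of radius $B$, the Hessian of every $F_t^i$ has norm at most $C=\max_ib_\infty^i+(m-1)B^{m-2}$. Hence $\Phi_t(\mathbf u)\le\frac C2\|\mathbf z_{t+1}-\mathbf u\|^2$ whenever $\|\mathbf u\|\le B$.

Given $\varepsilon\in(0,1)$, choose $\mathbf u\in\mathcal U$ within distance $\varepsilon$ of $\bar{\mathbf z}$. Evaluating along a subsequence that converges to $\bar{\mathbf z}$ shows that $\lim_t\Phi_t(\mathbf u)\le C\varepsilon^2/2$. Therefore

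$$
\limsup_t\|\mathbf z_t-\bar{\mathbf z}\|\le(1+\sqrt C)\,\varepsilon .
$$

Since $\varepsilon$ is arbitrary, both $\mathbf z_t$ and $\mathbf x_t$ converge to $\bar{\mathbf z}$. ∎

### C.2 Proof of Corollary 1

Let $Y_T=\sum_{t\le T}(\mathbf g_t-V(\mathbf x_t))$. By monotonicity, for $\|\mathbf u\|\le\rho$,

$$
T\langle V(\mathbf u),\bar{\mathbf x}_T-\mathbf u\rangle\le\sum_t\langle V(\mathbf x_t),\mathbf x_t-\mathbf u\rangle\le\sum_i\mathrm{Lin}_T^i(\rho)+\sum_t\langle V(\mathbf x_t)-\mathbf g_t,\mathbf x_t\rangle+\rho\|Y_T\| .
$$

The middle term on the right has mean zero. For a square-integrable martingale starting at zero, the inequality of Lenglart (1977) states that

$$
\mathbb E\|Y_T\|\le3\,\mathbb E\Big(\sum_{t\le T}\mathbb E_t\|Y_t-Y_{t-1}\|^2\Big)^{1/2}.
$$

By (1), Theorem 1 and Jensen's inequality, the right side is at most $3\sqrt{ND_0T}+3\sqrt{D_1}\,M_T^{3/4}=\mathcal O(M_T)$. Theorem 1 also gives $\mathbb E\,\mathrm{Lin}_T^i(\rho)\le\mathcal O(M_T)$. Dividing by $T$ completes the proof. ∎

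## Appendix D. Proof of Theorem 3

We use the bound $\|h_t-\bar h_t\|=(\|h_t\|-1)_+\le\|h_t\|^2/4$.

**(i)** The difference $h_t-\bar h_t$ vanishes unless $b_t<\|g_t\|^2\le G^2$. The rounds with $b_t<G^2$ form an initial segment, on which $\sum_t\|h_t\|^2\le2G^2$ by (3). Hence

$$
\sum_t\big|\langle g_t,h_{t-1}-\bar h_{t-1}\rangle\big|\le G^3/2 .
$$

Apply (4) with $s=1$.

**(ii)** If $\beta$ is at most the maximum in the statement, take expectations in (i). Suppose now that $\beta$ exceeds this maximum.

Since $\|v_t\|\le G$, the expected "Error" terms in (2) sum to at most $G^2$. The last summand of $S_T$ is also at most $G^2$. Thus (5) gives

$$
W\ge S_T-2G^2-\sqrt{2\beta Q_T}.
$$

The derivation of (7) uses only this player's feedback, so (7) applies here. The three lower bounds on $\beta$ imply, in order,

$$
S_T\ge\frac{\beta^{3/2}}{3D_1},\qquad\sqrt{2\beta Q_T}\le\frac{\beta^{3/2}}{6D_1},\qquad c_\rho\beta\le\frac{\beta^{3/2}}{6D_1}.
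$$

Hence $W\ge c_\rho\beta-2G^2$. Now (4) with $s=0$ gives $\mathbb E\,\mathrm{Lin}_T(\rho)\le\rho^m+5G^r+2G^2$.

**(iii)** By Jensen's inequality, $\|v_t\|\le G$, $\beta\le\sqrt{1+G^2T}$ and $\mathbb EG_T^r\le(TG^p)^{r/p}$. Moreover,

$$
-\mathbb E\sum_t\langle g_t,h_{t-1}-\bar h_{t-1}\rangle=-\mathbb E\sum_t\langle v_t,h_{t-1}-\bar h_{t-1}\rangle\le G\beta/2 .
$$

Apply (4) with $s=1$. ∎

## Appendix E. Proof of Theorem 4

Let $\varphi(x)=x^2/2$ for $|x|\le1$, and $\varphi(x)=|x|-1/2$ otherwise. Set

$$
\pi=\frac1{2T},\qquad\varepsilon=\frac14\pi^{1-1/p},\qquad\ell_0(x)=\varepsilon\varphi(x),\qquad\ell_y(x)=\varepsilon\varphi(x-y).
$$

Both losses belong to $\mathcal C$ and have minimum value zero. Their derivatives are bounded by $\varepsilon$. Since $\varphi(x)\ge|x|-1/2$,

$$
\ell_0(x)+\ell_y(x)\ge\varepsilon(y-1)\qquad\text{for all }x. \tag{16}
$$

Let the true loss be $\ell_0$. Draw Bernoulli variables $B_t$ with mean $\pi$, independently of each other and of the algorithm's randomness, and return

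$$
g_t=\ell_y'(x_t)+\frac{B_t}{\pi}\big(\ell_0'(x_t)-\ell_y'(x_t)\big).
$$

This feedback is unbiased, and

$$
\mathbb E_t|g_t|^p\le\varepsilon^p+\pi(3\varepsilon/\pi)^p\le(4\varepsilon)^p\pi^{1-p}=1 .
$$

The event $\mathcal E=\{B_1=\dots=B_T=0\}$ has probability at least $1/2$. Conditionally on $\mathcal E$, the run has the law of a run on $\ell_y$ with exact gradients. Hence $\mathbb E[\sum_t\ell_y(x_t)\mid\mathcal E]\le\omega(y)$. Using $\ell_0\ge0$ and (16),

$$
\mathbb E\,\mathrm{Reg}_T(0)\ge\frac12\,\mathbb E\Big[\sum_t\ell_0(x_t)\,\Big|\,\mathcal E\Big]\ge\frac12\big(\varepsilon T(y-1)-\omega(y)\big).
$$

Since $\varepsilon T\ge T^{1/p}/8$, this proves the stated bound.

For (i), divide by $\sqrt T$, let $T\to\infty$ with $y$ fixed, and then let $y\to\infty$.

For (ii), take $y=cT^{1/(p(m-1))}$ with $T$ large. The positive term has order $cT^{r/p}$, while $\omega(y)=\mathcal O(c^mT^{r/p})$. A sufficiently small constant $c>0$ gives the claim. ∎
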